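# A Short Proof of the Bias Expansions for Spatial Spectrum Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Robinson's bias expansions for untapered and tapered kernel spectral density estimates on a $d$-dimensional lattice. As in his work, we assume a product kernel of order $q$ and autocovariances that are absolutely summable against the $\max(q,1)$-th power of the lag. The tapered case also assumes a Lipschitz taper vanishing at both ends and a twice boundedly differentiable spectrum. One dominated convergence lemma gives the untapered expansion and the smoothing term of the tapered one. The spectral window never appears, so it need not be non-negative. An example shows that the original statements need a change of sign in the smoothing term, and that the remainder must be additive when this term degenerates. We prove them in that corrected form.

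*MSC:* 62M30, 62M15

*Keywords:* random field; spectral density; edge effect; tapering.

## 1. INTRODUCTION

Consider a real, zero-mean, covariance stationary field $x_t$, $t\in\mathbb Z^d$, with absolutely summable autocovariances $\gamma_u=Ex_tx_{t+u}$. Its spectral density is

$$f(\lambda)=\sum_u a_u,\qquad a_u=(2\pi)^{-d}\gamma_ue^{-iu.\lambda}. \tag{1.1}$$

We view $f$ as a periodic function on $\mathbb R^d$, with period cell $\Pi^d=(-\pi,\pi]^d$. Sums over $t$ and $u$ run over $\mathbb Z^d$, and sums and products over $j$ run from $1$ to $d$. The constant $C$ may change from line to line, but does not depend on sample size, lag or frequency.

The field is observed at the $n=\prod_jn_j$ points with $1\le t_j\le n_j$. Choose a kernel $k$, positive bandwidths $m_j$, and real data weights $b_t$ that vanish off this grid. Put

$$w_n(u)=\prod_jk(u_j/m_j),\qquad H_n=\sum_tb_t^2 .$$

The estimates of interest have the form

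$$f_b(\lambda)=\frac{1}{(2\pi)^dH_n}\sum_uw_n(u)e^{-iu.\lambda}\sum_tb_tb_{t+u}x_tx_{t+u}. \tag{1.2}$$

Unit weights give the untapered estimate $\tilde f$. Weights that decline to zero at the boundary give the tapered estimate $\hat f$.

In parametric estimation, Guyon (1982) showed that the boundary of the grid causes serious bias when $d\ge2$, and Dahlhaus and Künsch (1987) reduced this bias by tapering. Robinson (2005) obtained the corresponding results for (1.2). His Theorem 1 gives $\tilde f$ an edge term of order $\sum_jn_j^{-1}$, and his Theorem 3 lowers this to $\sum_jn_j^{-2}$ for $\hat f$. Later work on bias includes Vidal-Sanz (2009), on modified lattice estimates, and Astfalck, Sykulski and Cripps (2024), on general quadratic estimates for time series. Robinson's proofs of his two theorems are the only earlier ones we know.

The mean of (1.2) depends on the data weights only through their autocorrelation

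$$r_n(u)=H_n^{-1}\sum_tb_tb_{t+u}, \tag{1.3}$$

which satisfies $r_n(0)=1$ and, by the Cauchy–Schwarz inequality, $|r_n(u)|\le1$. Indeed, taking expectations in the finite sum (1.2) gives $Ef_b(\lambda)=\sum_uw_n(u)r_n(u)a_u$. Formulae of this kind are standard (see e.g. Brillinger, 1975, Chapter 5; Guillaumin et al., 2019, Lemma 1). Hence

$$Ef_b(\lambda)-f(\lambda)=S_n+T_n, \tag{1.4}$$

where

$$S_n=\sum_u\{w_n(u)-1\}r_n(u)a_u,\qquad T_n=\sum_u\{r_n(u)-1\}a_u .$$

The main simplification lies in this way of splitting the bias. Robinson's proofs amount to writing $w_nr_n-1=(w_n-1)+w_n(r_n-1)$. His edge term is thus the bias of the periodogram convolved with the spectral window (the Fourier transform of $w_n$). To bound it in the tapered case, he assumes that the window is non-negative. In (1.4) the edge term $T_n$ contains no kernel or bandwidth. The only cost is the factor $r_n(u)$ in $S_n$, which is bounded and tends to one, and so does not affect dominated convergence.

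The other ingredients are classical. Dominated convergence is the usual method for kernel bias when $d=1$ (Parzen, 1957; Hannan, 1970, p.284), and Robinson uses it too. Bounding the tapered edge term by squared differences of the taper is the idea of Dahlhaus and Künsch (1987), which Robinson follows. We reach those differences by a comparison with $1-\cos$, the device of Korovkin (1953).

Section 2 proves the lemma and treats $\tilde f$, and Section 3 treats $\hat f$. Section 4 justifies two corrections to the original statements, and Section 5 contains remarks on the assumptions.

## 2. BIAS OF UNTAPERED ESTIMATES

Three conditions are used for both estimates.

**Assumption 1:** $k$ is real and even, $|k(v)|\le1$, $k(0)=1$, and for some $q>0$ and $0\le k_q<\infty$,

$$\{1-k(v)\}/|v|^q\to k_q\quad\text{as }v\to0.$$

**Assumption 2:** Every $m_j$ and every $n_j$ tends to infinity as $n\to\infty$.

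**Assumption 3:** $\displaystyle\sum_j\sum_u|u_j|^{\max(q,1)}|\gamma_u|<\infty$.

These are Robinson's Assumptions 1–3, except that $k$ need not be integrable and $k_q$ may be zero. The normalization $k(0)=1$ is implicit in his paper (see his (3.22)). No relation between $m_j$ and $n_j$ is imposed. Define the smoothing and edge terms

$$A_n=-k_q\sum_jm_j^{-q}\sum_u|u_j|^qa_u,\qquad B_n=-\sum_jn_j^{-1}\sum_u|u_j|a_u. \tag{2.1}$$

**Lemma** *Suppose Assumptions 1–3 hold, and let $\rho_n(u)$ be constants with $|\rho_n(u)|\le1$ and $\rho_n(u)\to1$ for each fixed $u$. Then, uniformly in $\lambda$,*

$$\sum_u\{w_n(u)-1\}\rho_n(u)a_u=A_n+o\Big(\sum_jm_j^{-q}\Big). \tag{2.2}$$

**Proof:** By telescoping,

$$w_n(u)-1=\sum_j\{k(u_j/m_j)-1\}\prod_{l<j}k(u_l/m_l).$$

The left side of (2.2) therefore equals $A_n+\sum_jm_j^{-q}\sum_u\delta_{jn}(u)a_u$, where

$$\delta_{jn}(u)=k_q|u_j|^q-m_j^q\{1-k(u_j/m_j)\}\,\rho_n(u)\prod_{l<j}k(u_l/m_l).$$

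For fixed $u$, we have $m_j^q\{1-k(u_j/m_j)\}\to k_q|u_j|^q$ and the other factors tend to one, so $\delta_{jn}(u)\to0$. Assumption 1 gives $|1-k(v)|\le C|v|^q$ for all $v$, so $|\delta_{jn}(u)|\le C|u_j|^q$. By Assumption 3 and dominated convergence, $\sum_u|\delta_{jn}(u)\gamma_u|\to0$ for each $j$. □

**Theorem 1** *Under Assumptions 1–3, as $n\to\infty$ and uniformly in $\lambda$,*

$$E\tilde f(\lambda)=f(\lambda)+A_n+B_n+o\Big(\sum_j(m_j^{-q}+n_j^{-1})\Big). \tag{2.3}$$

**Proof:** For unit weights, $r_n(u)=\prod_j\max(1-|u_j|/n_j,0)\to1$. The Lemma with $\rho_n=r_n$ gives $S_n=A_n+o(\sum_jm_j^{-q})$.

Moreover, $r_n$ itself has the form of $w_n$, with bandwidths $n_j$ and the Bartlett kernel $\max(1-|v|,0)$, for which $q=k_q=1$. The Lemma for this kernel, with $\rho_n=1$, gives $T_n=B_n+o(\sum_jn_j^{-1})$. □

The original proof expands $w_n$ and $r_n$ over all subsets of the coordinates, and deals separately with lags beyond the grid. Its expansions (2.12) and (2.14) bring in mixed moments such as $\sum_u|u_1u_2\gamma_u|$. Assumption 3 does not make these finite, so they call for a further argument. Telescoping produces no such terms.

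## 3. BIAS OF TAPERED ESTIMATES

Two more conditions are now imposed.

**Assumption 4:** $h$ is a real Lipschitz function on $[0,1]$ with $h(0)=h(1)=0$ and $\int_0^1h^2(v)\,dv>0$.

**Assumption 5:** $f$ has bounded second derivatives on $\Pi^d$.

These are Robinson's Assumptions 6 and 7, without symmetry of $h$. His Assumption 8, non-negativity of the spectral window, is dropped. Note that $\nabla f$ is continuous on $\mathbb R^d$ by Assumption 3, and Lipschitz within each period cell by Assumption 5. It is therefore Lipschitz on $\mathbb R^d$.

Set $h=0$ outside $[0,1]$. The estimate $\hat f$ is (1.2) with

$$b_t=\prod_jh\Big(\frac{t_j-\frac12}{n_j}\Big),\qquad t\in\mathbb Z^d. \tag{3.1}$$

**Theorem 2** *Under Assumptions 1–5, as $n\to\infty$ and uniformly in $\lambda$,*

$$E\hat f(\lambda)=f(\lambda)+A_n+o\Big(\sum_jm_j^{-q}\Big)+O\Big(\sum_jn_j^{-2}\Big). \tag{3.2}$$

**Proof:** For large $n$ and all $u$,

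$$1-r_n(u)=\frac1{2H_n}\sum_t(b_{t+u}-b_t)^2\le C\sum_j\frac{u_j^2}{n_j^2}. \tag{3.3}$$

The equality follows on expanding the square. The inequality holds because $\prod_jh(v_j)$ is Lipschitz on $\mathbb R^d$, at most $2n$ summands are non-zero, and the Riemann sum $H_n/n$ tends to $(\int_0^1h^2)^d>0$. In particular $r_n(u)\to1$, so the Lemma gives $S_n=A_n+o(\sum_jm_j^{-q})$.

It remains to bound $T_n$. Since $\nabla f$ is Lipschitz and $v^2\le C(1-\cos v)$ for $|v|\le\pi$, for all $\zeta\in\Pi^d$ we have

$$\Big|\sum_u\{\cos(u.\zeta)-1\}a_u\Big|=\tfrac12\big|f(\lambda+\zeta)+f(\lambda-\zeta)-2f(\lambda)\big|\le C\sum_j(1-\cos\zeta_j). \tag{3.4}$$

Average (3.4) over $\Pi^d$ with respect to the probability density

$$(2\pi)^{-d}H_n^{-1}\Big|\sum_tb_te^{it.\zeta}\Big|^2 .$$

By orthogonality of the exponentials, $\cos(u.\zeta)$ has mean $r_n(u)$ under this density. The series in (3.4) can be averaged term by term because $\sum_u|a_u|<\infty$. Writing $e_j$ for the $j$-th unit vector and using (3.3), we obtain

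$$|T_n|\le C\sum_j\{1-r_n(e_j)\}\le C\sum_jn_j^{-2}.\qquad\square$$

Thus the single inequality (3.3) controls both terms of (1.4). There is no need to represent $\hat f$ as a smoothed periodogram, and the double integral and summation by parts of the original proof do not arise.

## 4. COMPARISON WITH THE ORIGINAL STATEMENTS

The conclusions (2.3) and (3.2) differ from those of Robinson's Theorems 1 and 3 in two respects, apart from uniformity in $\lambda$.

First, his edge term $\alpha_{2n}$ is $B_n$, but his smoothing term $\alpha_{1n}$, as printed in his (2.5), is $-A_n$.

Second, his Theorem 3 writes the smoothing contribution as $\alpha_{1n}(1+o(1))$, whereas (3.2) has the additive remainder used in his Theorem 1. Once the sign is corrected, the two forms are equivalent whenever the smoothing term has its nominal order, that is, when $\liminf|A_n|/\sum_jm_j^{-q}>0$.

One example shows that both changes are needed. Take a Gaussian field with

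$$f(\lambda)=(2\pi)^{-d}(11+8\cos\lambda_1-2\cos2\lambda_1)>0.$$

Its only non-zero autocovariances are $\gamma_0=11$, $\gamma_{\pm e_1}=4$ and $\gamma_{\pm2e_1}=-1$. Let $m_j=m$ and $n_j=m^2$. Use the taper $h(v)=\frac12(1-\cos2\pi v)$ and the Parzen kernel, which equals $1-6v^2+6|v|^3$ for $|v|\le\frac12$. All the conditions of Robinson's two theorems hold, including non-negativity of the window (Anderson, 1971, p.518).

By (3.3), $r_n(u)=1+O(m^{-4})$ at the five relevant lags. Direct substitution then gives

$$(2\pi)^d\{E\hat f(\lambda)-f(\lambda)\}=\frac{48(\cos2\lambda_1-\cos\lambda_1)}{m^2}+\frac{48(\cos\lambda_1-2\cos2\lambda_1)}{m^3}+O(m^{-4}). \tag{4.1}$$

The first term on the right is $(2\pi)^dA_n$. At $\lambda_1=\pi$ it equals $96m^{-2}$, which confirms the sign in (2.1). At $\lambda_1=0$ it vanishes, and the bias has exact order $m^{-3}$. The multiplicative form, read literally, would there give a bias of $O(m^{-4})$.

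## 5. FINAL COMMENTS

1. When $q\ge2$, as for the Parzen kernel, the second paragraph of the proof of Theorem 2 can be skipped. By (3.3) and Assumption 3,
$$|T_n|\le C\sum_jn_j^{-2}\sum_uu_j^2|\gamma_u|=O\Big(\sum_jn_j^{-2}\Big).$$

2. When $q<2$, Theorem 2 holds without Assumption 5 provided $m_j=O(n_j)$ for every $j$. Indeed, (3.3) and $|r_n|\le1$ give $0\le1-r_n(u)\le C\sum_j\min(1,u_j^2/n_j^2)$. The quantity $n_j^q\min(1,u_j^2/n_j^2)$ is at most $|u_j|^q$ and tends to zero for fixed $u$. Dominated convergence gives $T_n=o(\sum_jn_j^{-q})$, which is $o(\sum_jm_j^{-q})$.

3. A non-negative spectral window is still useful for ensuring $\hat f\ge0$, although it plays no part in the bias. Theorem 2 covers higher-order kernels that satisfy Assumption 1. It also covers product kernels of flat-top type (cf. Politis and Romano, 1996), where $k$ is even, $|k|\le1$, and $k=1$ near the origin. For these $A_n=0$, and $q$ may be any exponent for which Assumption 3 holds.

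4. Robinson also records, without proof, variance approximations of classical type (his Theorems 2 and 4). They are separate from the bias expansions and are not treated here.
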